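# Pre-processing Cannot Be Dropped: Lower Bounds on Training Transformers for Next-token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liang and Yang (2024) showed that a one-layer transformer fits realizable next-token data at a linear rate if its feed-forward layer is first trained on the *collocation* (the one-token contexts) and then frozen. We study how much of this pre-processing can be removed.

We construct a dataset satisfying their three assumptions on which joint gradient training with small steps, from zero or any small initialization, enters a region that no descent method with steps of length at most 1 can leave. There the loss is $\Omega(\log|\mathcal V|)$ and the accuracy is $|\mathcal V|^{-\Omega(1)}$, where $\mathcal V$ is the vocabulary. The failure on longer contexts persists when the collocation makes up almost all of the data.

We then allow a separate step-size schedule for each layer on the full loss, and show that their assumption on token counts is the exact threshold. Under it, some schedule always succeeds from zero. If it is relaxed by any factor, there is a dataset on which every schedule with bounded feed-forward steps fails and both layers point exactly opposite to their max-margin solutions. The original algorithm fits all of these datasets.

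## 1 Introduction

Convergence proofs for transformers often train one layer at a time. For next-token prediction (NTP), Huang, Liang and Yang (2024), henceforth HLY, extract the one-token contexts, fit the feed-forward layer to them, freeze it, and only then train attention. In practice all layers are trained together on one loss, so the natural way to improve their theorem is to remove the first stage.

*Does the guarantee survive when both layers are trained jointly?*

The first stage has two ingredients: an order of training and a selection of data. This raises a second question.

*If the order is kept, can the selection of data be dropped?*

Our contributions are as follows.

- **Joint training can fail almost completely (Theorem 1).** On a dataset satisfying HLY's three assumptions, it stays within a constant factor of the loss $\log|\mathcal V|$ of uniform guessing. The result holds on a neighborhood of zero that contains the usual Gaussian initialization, for any bounded ratio between the two learning rates, and with the collocation heavily upweighted.
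- **Data selection is dispensable exactly under the count assumption (Theorems 2 and 3).** HLY assume that no token in a context occurs more often than the optimal one. Under this condition, two stages on the full loss suffice. Beyond it, every schedule with bounded feed-forward steps can fail, with loss as high as $\log(|\mathcal V|-1)$ on every sample.
- **The separation is self-contained (Proposition 1).** We prove that HLY's algorithm reaches loss $\epsilon$ in $O(\log(1/\epsilon))$ steps on every dataset used here.

## 2 Related Work

With a fixed output layer, Li et al. (2024) proved global convergence of attention for NTP under a logarithmic loss, and Vasudeva et al. (2024) gave rates for binary classification. HLY treated the cross-entropy loss and learned the output layer from the collocation. Wu et al. (2026) extended this line to Muon and Adam, keeping both the collocation stage and the count assumption. Joint training is known to succeed on particular binary tasks (Vasudeva et al., 2024; Yang et al., 2024).

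On the negative side, Tarzanagh et al. (2023) showed that, with a fixed head, gradient descent started in a cone around a locally optimal direction converges in that direction. Two other works are closest to ours. Makkuva et al. (2024) found bad local minima that attract small initializations, in a weight-tied model of binary Markov data reduced to two or three scalars. Han and Ghoshdastidar (2026) proved that a language recognition task is not learned by training a single layer, or by one attention step followed by output training; joint training succeeds in their experiments. Our bounds concern the full matrices of HLY's model on noiseless data, cover joint training itself, and grow with the vocabulary.

For curricula, Abbe et al. (2023) separated the numbers of training steps needed with and without a curriculum on parities. Wang et al. (2025) showed that mixing in easy examples can replace a curriculum on a compositional task. On our data, mixing fails permanently.

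We use three known ideas. The sign pattern in the proof of Proposition 1 comes from HLY's Lemma 5. The heuristic that an attention score grows like a squared value weight appears in Tian et al. (2023). Inequality (8) is the regret bound of online gradient descent (Zinkevich, 2003).

## 3 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\phi$ for softmax. Let $V=|\mathcal V|$ and $\Pi=I-\mathbf 1\mathbf 1^\top/V$.

**Next-token prediction.** A sample is a context $X=[x_1,\dots,x_L]$, with $L\le L_{\max}$, together with a next token. Its *query* is $x_L$. A dataset has $N$ distinct samples, with frequencies $\pi^{(n)}\ge\pi_{\min}>0$.

**Transformer and loss.** The model is HLY's:
$$\mathrm T_\theta(X)=\phi\big(W_{\rm ov}X\phi(X^\top W_{\rm kq}x_L)\big).$$
The loss $\mathcal L(\theta)$ is the mean cross-entropy over the dataset. A sample is *correct* if its next token has strictly the largest probability.

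## 4 Realizable Datasets and Training Algorithms

### 4.1 Realizable Datasets

We restate HLY's assumptions with their numbering.

**Assumption 1.** There is a permutation $\mathrm n$ of $\mathcal V$, the collocation, such that every $[x]$ is a sample with next token $\mathrm n(x)$. Every context contains an *optimal token* $o$, for which $\mathrm n(o)$ is the next token. Write $o>_qx$ if some context with query $q$ has optimal token $o$ and contains $x\ne o$. No token is *confused*, meaning that $x'>_qx>_qx''$ never holds.

**Assumption 2.** The token embeddings are orthonormal.

**Assumption 3.** In every context, the optimal token occurs at least as often as each other token.

Let $A[x,q]=x^\top W_{\rm kq}q$, and let $U[v,x]$ be the logit that $W_{\rm ov}x$ assigns to $\mathrm n(v)$. By Assumption 2, these are orthonormal coordinates for all parameters that affect the loss, so we identify $\theta$ with $(U,A)$. Let $u_x$ be column $x$ of $U$. A sample with token counts $k_x$, query $q$ and optimal token $o$ has attention weights, logits, prediction and loss
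$$
\varphi_x=\frac{k_xe^{A[x,q]}}{\sum_{x'}k_{x'}e^{A[x',q]}},\qquad z=\sum_x\varphi_xu_x,\qquad p=\phi(z),\qquad \ell=-\log p_o. \tag{1}
$$

### 4.2 Training Algorithms

**HLY's algorithm** starts at zero. It takes $T$ normalized gradient steps of length $\eta_0$ in $U$ on the unweighted loss of the one-token contexts. It then freezes $U$ and takes normalized gradient steps of length $\eta$ in $A$ on $\mathcal L$.

**Proposition 1.** *Let Assumptions 1–2 hold, and suppose each context satisfies Assumption 3 or has only two distinct tokens. Let $0<\epsilon<1$ and $\Delta:=T\eta_0/\sqrt{V-1}\ge2\log(V/\epsilon)$. Then HLY's algorithm has $\mathcal L\le\epsilon$ after $t$ attention steps, whenever*
$$t\ge N+\frac{2N^2}{\eta}\Big(\Delta+\log\frac{16L_{\max}^2}{\pi_{\min}}\Big).$$

We compare it with methods that use only gradients of the full loss.

**Definition 1.** A *layerwise method* performs
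$$
U^{(t+1)}=U^{(t)}-\alpha_t\nabla_U\mathcal L(\theta^{(t)}),\qquad A^{(t+1)}=A^{(t)}-\alpha'_t\nabla_A\mathcal L(\theta^{(t)}), \tag{2}
$$
where $\alpha_t,\alpha'_t\ge0$ may depend on the dataset and the history. It is *$R$-joint* if $\alpha_t>0$, $1/R\le\alpha'_t/\alpha_t\le R$, and $\sum_t\alpha_t=\infty$.

Gradient descent and normalized gradient descent on $\theta$ are $1$-joint.

## 5 Training Dynamics without Pre-processing

### 5.1 Failure of Joint Training

**Example 1.** Given an integer $K$, put $r=K^{24}$ and $m=r^{40}$, and fix a rational $\beta\in(0,r^{-32}]$. The vocabulary consists of

- *content* tokens $a_1,\dots,a_K$ and *bait* tokens $b_1,\dots,b_K$;
- *padding* tokens $c_{j,l}$, for $j\le K$ and $l\le r^3$;
- *filler* tokens $f_1,\dots,f_m$.

Fix any permutation $\mathrm n$. The dataset $\mathcal D_K$ has the following samples, with frequencies proportional to their weights.

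| Type | Context (query last) | Optimal token | Weight |
|---|---|---|---|
| pair, $i\ne j$ | $a_i,\ a_j$ | $a_i$ | $1$ |
| lure, $j\le K$ | each $c_{j,l}$ once, $r+1$ copies of $b_j$, $r$ copies of $a_j$ | $b_j$ | $r^6$ |
| long, $i\le K$, $k\le m$ | $a_i$, then each filler once, ending with $f_k$ | $a_i$ | $r^7/m$ |
| collocation | $x$ | $x$ | $\beta$ |

Under query $a_j$, the greater tokens are $b_j$ and the $a_i$ with $i\ne j$, and the lesser tokens are $a_j$ and the $c_{j,l}$. Under query $f_k$, content tokens are greater and fillers are lesser. So Assumptions 1–3 hold with orthonormal embeddings. Also $V\le2K^{960}$; we have not optimized exponents.

Let $\mathcal L_+$ and $\mathrm{Acc}_+$ be the mean loss and the accuracy on contexts of length at least two.

**Theorem 1.** *Fix $R\ge1$. For all sufficiently large $K$ and every admissible $\beta$, there is a set $\mathcal T$ of parameters with the following properties on $\mathcal D_K$.*

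*(a) Every $R$-joint method with $\|\theta^{(0)}\|_{\max}\le V^{-1/20}$ and steps of length at most $V^{-3}$ enters $\mathcal T$ after finitely many steps.*

*(b) A step of length at most $1$, in any direction, that starts in $\mathcal T$ and does not increase $\mathcal L$ ends in $\mathcal T$.*

*(c) On $\mathcal T$ we have $\mathrm{Acc}_+\le2/K$ and $\mathcal L_+\ge10^{-3}\log V$. The loss bound also holds at all iterates before entry.*

The initializations in (a) include zero and, with high probability, independent $\mathcal N(0,1/V)$ entries. For $\beta=1/V$, the collocation has negligible mass and (c) holds for the whole dataset. For $\beta=r^{-32}$, the collocation makes up a $1-o(1)$ fraction of the data. In both cases, Proposition 1 gives $\mathcal L_+\le\epsilon$ in $\mathrm{poly}(V)\log(1/\epsilon)$ steps of the same length $V^{-3}$.

**Corollary 1.** *From any initialization in (a), the following methods satisfy $\mathcal L_+\ge10^{-3}\log V$ at every iteration, and $\mathrm{Acc}_+\le2/K$ from some iteration on:*

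- *gradient descent with step sizes $V^{-4}/\sqrt{t+1}$;*
- *normalized gradient descent whose step length starts each iteration at $V^{-3}$ and is halved until the loss does not increase.*

### 5.2 Proof Sketch of Theorem 1

Assumption 3 makes the first gradient correlate with the true collocation. The construction diverts attention before that signal accumulates.

**Step 1 (Lemma 3).** In a lure, the scores of $b_j$ and $a_j$ rise together as both take attention from the padding. The extra copy lets $b_j$ win, but by then the score of $a_j$ exceeds $\frac12\log r$. The lure is then fitted with almost no attention on $a_j$, so it does not undo this increase.

**Step 2 (Lemma 4).** The pair samples share that score, so they attend to their query. Thus $u_{a_j}$ learns to predict every $\mathrm n(a_i)$ except $\mathrm n(a_j)$, which reverses the collocation on content tokens.

**Step 3 (Lemma 5).** The long samples carry almost all of $\mathcal L_+$, but put attention $O(1/m)$ on content and cannot prevent the reversal. They settle for a uniform guess among $K$ labels. With the reversed collocation, no choice of attention does better (Lemma 1), and undoing the reversal would first raise the loss.

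## 6 Arbitrary Schedules and the Count Assumption

The bounded ratio in Theorem 1 is needed.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\epsilon>0$. Start (2) at zero, take $T$ steps with $(\alpha_t,\alpha'_t)=(1,0)$, and continue with $(0,\alpha')$. If $T$ is large enough and $\alpha'>0$ is then small enough, $\mathcal L(\theta^{(t)})\le\epsilon$ for all large $t$.*

We claim no rate here. We next show that Assumption 3 cannot be weakened in Theorem 2, whatever the schedule.

**Example 2.** Let $\mathcal V=\{a_1,\dots,a_V\}$. Draw distinct $i,j$ uniformly. Independently draw integers $k\ge1$ and $l\ge0$ from a finitely supported law with positive mass on $(1,0)$. The context is $k$ copies of $a_i$ followed by $l$ copies of $a_j$, and its optimal token is $a_i$. Proposition 1 applies. If $l>0$ has positive probability, HLY's max-margin solutions are $W^*_{\rm ov}=\Pi$ and $W^*_{\rm kq}=-\Pi$ in our coordinates.

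**Theorem 3.** *In Example 2, suppose $\mu:=1/V-\mathbb E[k/(k+l)]>0$. Start any layerwise method at zero. Suppose each step in $U$ has $\alpha_t\le1$ or has length at most $\mu V/2$; steps in $A$ are unrestricted. Then for every $t$,*
$$W_{\rm ov}^{(t)}=\delta_tW_{\rm ov}^*,\qquad W_{\rm kq}^{(t)}=\sigma_tW_{\rm kq}^*,\qquad\text{with }\delta_t,\sigma_t\le0.$$
*Every collocation sample is incorrect and has loss at least $\log V$. If $V\ge3$, every sample is incorrect and has loss at least $\log(V-1)$.*

The theorem covers fixed-step normalized descent, alternating updates, and any number of stages. Three choices of the law of $(k,l)$ are of interest.

1. **Near-maximal loss.** Take $(1,0)$ with probability $1/(4V)$ and $(1,4V-1)$ otherwise. Then $\mu\ge1/(2V)$, so steps of length $1/4$ are allowed.
2. **Sharpness.** Let $V=2$ and $k\ge2$. Take $(1,0)$ with probability $1/(4k)$ and $(k,k+1)$ otherwise. Then $\mu=\frac{k-1}{4k(2k+1)}>0$, and Assumption 3 fails only by the factor $1+1/k$.
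3. **A two-sentence corpus.** Let $\mathrm n$ swap two tokens $a,b$, and use all prefixes of $abbbbb$ and $baaaaa$. Then $k=1$, $l$ is uniform on $\{0,\dots,4\}$, and $\mu=13/300$.

**Closure under prefixes.** HLY's setup notes that prefixes of samples are also samples, and Wu et al. (2026) assume this. Closure is not among Assumptions 1–3, and Proposition 1 does not need it. It is restrictive: with deterministic next tokens, it forces each sentence to be determined by its first token. Example 1 is not closed under prefixes, while the third instance above is. For closed datasets satisfying Assumption 3, we prove the following weaker failure.

**Proposition 2.** *Let $\mathrm n$ swap $a$ and $b$, and use all prefixes of the two alternating sentences of length $L+1$. Assumptions 1–3 hold. For every $\varsigma>0$ there are $L$ and $\eta_0>0$ with the following property. With probability at least $1/9$ over independent $\mathcal N(0,\varsigma^2)$ initial entries, every layerwise method whose steps in $U$ have length at most $\eta_0$ gets a collocation sample wrong at every iteration.*

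## 7 Conclusion

HLY's guarantee does not extend to joint training under their three assumptions, even with a slower rate. Their count assumption marks exactly when an order of training can replace the selection of collocation data.

Two cases remain open. Fixed-step methods enter the trap of Theorem 1, but we do not exclude that they later leave it by increasing the loss. We also do not know whether joint training from exactly zero can fail on a prefix-closed dataset satisfying all three assumptions.

## Appendix A. Gradient Formulas

For the sample in (1), put $\gamma_x=\sum_{v\ne o}p_v(U[o,x]-U[v,x])$ and $\bar\gamma=\sum_x\varphi_x\gamma_x$. Then
$$
-\frac{\partial\ell}{\partial U[v,x]}=\varphi_x(\mathbb 1\{v=o\}-p_v),\qquad-\frac{\partial\ell}{\partial A[x,q]}=\varphi_x(\gamma_x-\bar\gamma). \tag{3}
$$
We call the weighted negative gradient of a sample its *force*. If the columns $u_x$ of the tokens in the context have entries of magnitude at most $B$, then
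$$
\|\nabla_{u_x}\ell\|\le\sqrt2\,\varphi_x(1-p_o),\qquad\Big|\frac{\partial\ell}{\partial A[x,q]}\Big|\le4B\varphi_x(1-\varphi_x)(1-p_o). \tag{4}
$$
Along a unit direction in parameter space, $\|\varphi'\|_1,\|\varphi''\|_1\le2$. Hence $\|z'\|_\infty\le1+2B$ and $\|z''\|_\infty\le4+2B$. Since $|\ell'|\le2\|z'\|_\infty$ and $|\ell''|\le\|z'\|_\infty^2+2\|z''\|_\infty$,
$$
\|\nabla\ell\|\le4(1+B),\qquad\|\nabla^2\ell\|_{\rm op}\le9(1+B)^2. \tag{5}
$$
For fixed $A$, the loss is convex and $1$-smooth in $U$.

## Appendix B. Proof of Proposition 1

At any multiple of $\Pi$, the collocation gradient is a negative multiple of $\Pi$. Since $\|\Pi\|=\sqrt{V-1}$, the first stage ends at $U=\Delta\Pi$. Thus $\gamma_o=\Delta(1-p_o)$, and $\gamma_x=-\Delta p_x$ for $x\ne o$.

Each sample pushes its optimal score up. It pushes its other scores down if it has two distinct tokens. It also does so if $\varphi_o=\max_x\varphi_x$, because then $\bar\gamma\ge0$. As no token is confused, forces with these signs never oppose each other. By induction, the signs persist and no ratio $\varphi_o/\varphi_x$ decreases.

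Let $g_n$ be the force of sample $n$ on its optimal score. By (3),
$$\pi_{\min}\Delta\,\varphi_o(1-\varphi_o)(1-p_o)\le g_n\le2\Delta(1-\varphi_o).$$
The forces of one sample on its scores sum to zero, so $\|\nabla_A\mathcal L\|\le2N\max_ng_n$. Each step therefore multiplies the odds $\varphi_o/(1-\varphi_o)$ of a sample maximizing $g_n$ by at least $e^{\eta/(2N)}$.

Suppose some sample has $\varphi_o<3/4$. Since $\varphi_o\ge1/L_{\max}$ and $1-p_o\ge e^{-\Delta}/2$, it has $g_n\ge\pi_{\min}\Delta e^{-\Delta}/(8L_{\max})$. The maximizing sample then has odds at most $16L_{\max}e^\Delta/\pi_{\min}$. Odds start at $1/L_{\max}$ or more, so each sample is the maximizer in at most $1+\frac{2N}\eta(\Delta+\log(16L_{\max}^2/\pi_{\min}))$ such steps. Afterwards every sample has $\varphi_o\ge3/4$, and hence $\ell\le Ve^{-\Delta/2}\le\epsilon$. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

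Asymptotic notation refers to $K\to\infty$, with constants depending only on $R$. Put $\lambda=\log V=\Theta(\log K)$. Let $Z=O(r^8)$ be the total weight and let $F=Z\mathcal L$. Let $E$ be the weighted loss of the pair and lure samples, and set
$$E^*=K(K-1)\log(K-1),\qquad F^*=E^*+r^7K\log K,\qquad D=2+\log K.$$

### C.1 Supporting Lemmas

For $g\in\mathbb R^V$, let $Q_i(g)=e^{g[a_i]}/\sum_ke^{g[a_k]}$. Define
$$\Gamma=\min_{i\ne j}\big(U[a_i,a_j]-U[a_j,a_j]\big),\qquad H_j=-\sum_{i\ne j}\log\big((K-1)Q_i(u_{a_j})\big),\qquad H=\sum_jH_j.$$

**Lemma 1 (Barrier).**

*(a) Each $H_j\ge0$. If $H\le1/(100K)$, then $\Gamma\ge D+3/2$.*

*(b) Suppose $\Gamma\ge D$. Then the $K$ long samples with any given query have losses summing to at least $K\log K$, and at most one of them is correct. Moreover, $E\ge E^*+\min(1,H)$ and $F\ge F^*+\min(1,H)$.*

*Proof.* (a) With $\nu_i=(K-1)Q_i(u_{a_j})$, we have $H_j=\nu_j+\sum_{i\ne j}(\nu_i-1-\log\nu_i)$. Every term is nonnegative. The hypothesis forces $\nu_j\le1/(100K)$ and $\nu_i\ge1/2$ for $i\ne j$. Hence $\Gamma\ge\log(50K)\ge D+3/2$.

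(b) A pair or long sample with optimal token $a_i$ has logits $z=\varphi u_{a_i}+(1-\varphi)g$, where $g$ depends on the query but not on $i$. For a pair, $g=u_{a_j}$. For a long sample, $g$ is the attention average of the filler columns. For $k\ne i$,
$$z[a_k]-z[a_i]\ge\min\big(D,\ g[a_k]-g[a_i]\big).$$
So the sample can be correct only if $i$ uniquely maximizes $g[a_i]$. If the minimum equals $D$ for some $k$, then $p_{a_i}\le e^{-D}$. Otherwise $p_{a_i}\le Q_i(g)$. Thus $p_{a_i}\le\max(Q_i(g),e^{-D})$.

Consider the $n\in\{K-1,K\}$ pair or long samples sharing a query, and suppose $h$ of them have $Q_i(g)\ge e^{-D}$. By the AM–GM inequality, their losses sum to at least
$$h\log h+(n-h)D\ge n\log n+(n-h),$$
where we used $n\log n-h\log h\le(n-h)(1+\log n)$. This proves the claim for long samples. For pairs with query $a_j$, the excess over $n\log n$ is at least $1$ if $h<n$, and at least $H_j$ if $h=n$. Summing over queries finishes the proof. ∎

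Now fix a method as in Theorem 1(a). Interpolate its iterates linearly, letting step $t$ take time $\alpha_t/Z$. The path $\theta(s)$ is defined for all $s\ge0$ and satisfies
$$\dot\theta=P(-\nabla F(\theta)+\xi). \tag{6}$$
Here $P$ multiplies $U$-coordinates by $1$ and $A$-coordinates by some $\rho(s)\in[1/R,R]$, and $\xi=\nabla F(\theta(s))-\nabla F(\theta^{(t)})$. Initial entries have magnitude at most $r^{-2}$. We use the times
$$s_1=r^{-2},\qquad s_2=K^4,\qquad s_3=r^{41}.$$
The *core coordinates* are the non-filler columns of $U$ and the columns $a_j$ of $A$. The function $E$ depends only on these.

**Lemma 2 (Path bounds).** *On $[0,s_3]$ we have $\|\theta(s)-\theta(0)\|\le r^{25}/2$, $\|U\|_{\max}\le r^{25}$ and $\|\xi\|\le r^{-60}$. Every attention weight in a long sample is at most $8/m$. On the core coordinates,*
$$\dot\theta=P(-\nabla E+\zeta),\qquad\|\zeta\|\le r^{-30}. \tag{7}$$

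*Proof.* While $\|U\|_{\max}\le r^{25}$, (5) gives $\|\xi\|=O(r^{58}V^{-3})\le r^{-60}$. By (6), $\dot F\le-\|\dot\theta\|^2/(2R)+R\|\xi\|^2/2$. Since $F\ge0$ and $F(\theta(0))=O(r^8\lambda)$, we get $\int\|\dot\theta\|^2=O(r^8\lambda)$. By Cauchy–Schwarz, the displacement is $O(r^{24.5}\sqrt\lambda)$. So these bounds persist until $s_3$.

While the scores under query $f_k$ lie in $[-1,1]$, the attention weights of its long samples are at most $8/m$. By (4), these scores move at speed $O(Kr^7m^{-2}r^{25})=O(Kr^{-48})$. They therefore stay $o(1)$ until $s_3$.

Finally, long and collocation samples exert force $O(r^{-32})$ on each of the $O(Kr^3)$ core columns of $U$, and none on the core columns of $A$. This gives (7). ∎

We apply one consequence of convexity three times. Let $S$ be a set of entries of $U$, let $G$ be a weighted sum of sample losses, and write $\dot U_S=-\nabla_SG+\mathsf e$. Fix a comparator $\bar U_S$, and let $\bar G(s)$ be the value of $G$ at $\theta(s)$ with $U_S$ replaced by $\bar U_S$. Differentiating $\frac12\|U_S-\bar U_S\|^2$ gives
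$$
\int_s^{s'}G\le\int_s^{s'}\bar G+\tfrac12\|U_S(s)-\bar U_S\|^2+\int_s^{s'}\|U_S-\bar U_S\|\,\|\mathsf e\|. \tag{8}
$$

### C.2 Step 1

**Lemma 3 (The lures divert attention).** *For each $j$ the following hold.*

*(a) For $s\le s_2$, every entry of $u_{a_j}$ has magnitude at most $O(\sqrt\lambda)+2Ks$. Its entries in non-content rows are bounded above by $O(\sqrt\lambda)$.*

*(b) On $[s_1,s_2]$, each pair with query $a_j$ puts attention $O(r^{-1/2})$ on its optimal token, and lure $j$ puts attention $O(1/r)$ on $a_j$.*

*(c) The weighted loss of lure $j$ has integral $O(\lambda^2)$ over $[s_1,s_2]$.*

*Proof.* We stop at $s_2$, or earlier if an entry of any content column reaches magnitude $K^6$. We will prove (a) up to this time for every $j$, which excludes the earlier stop.

Fix $j$. Write $a=a_j$, $b=b_j$ and $A_x=A[x,a]$, and let $c$ range over the padding of lure $j$. The symbols $\varphi,p,\gamma,\ell$ refer to this lure. By (3), (4) and (7), all other forces are at most $2K$ on an entry of $u_a$, at most $r^{-30}$ on an entry of $u_b$ or $u_c$, and at most $4K^7$ on a score $A_x$. Define
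$$\omega=r^6(1-p_b),\qquad\tau_x=\int_0^s\omega\varphi_x,\qquad\tau=\tau_b,\qquad\bar\tau=\sum_x\varphi_x\tau_x,\qquad y=\frac{\varphi_b}{\varphi_a}-1.$$
Initially $y=(1+o(1))/r$.

*The race.* Consider the maximal initial interval on which
$$\varphi_b\le\tfrac14,\quad y\ge\tfrac1{2r},\quad A_b\ge-1,\quad|A_c|\le1,\quad\tau\le\lambda^{2/3},\quad s\le r^{-5/2}. \tag{9}$$
There $\varphi_a\le\varphi_b$ and $\varphi_c\le e^2\varphi_b/r$. So $\tau_a\le\tau$, $\tau_c\le e^2\tau/r$ and $\bar\tau\le2\tau/3$.

Let $x$ be a token of the lure. By (3), $U[b,x]=\tau_x+O(r^{-2})$, and all entries of $u_x$ have magnitude at most $\tau+1$. Hence every $p_v\le e^{2\tau+2}/V\le V^{-1/2}$. Using (3) again gives $U[v,x]=O(r^{-2})$ for $v\ne b$. Therefore
$$\gamma_x=(1-p_b)\big(\tau_x+O(r^{-2})\big).$$

The padding holds at least half of the attention, so some $\varphi_c\ge1/(2r^3)$. It follows that $\varphi_b\ge1/(2e^2r^2)$ and $\dot\tau\ge r^3$. We may thus use $\tau$ as the time variable. With primes denoting $d/d\tau$, (3) gives
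$$
A_b'=\rho(\tau-\bar\tau)+O(r^{-2}),\qquad A_a'=\rho\frac{\tau_a-\bar\tau}{1+y}+O(r^{-2}),\qquad A_c'=O(\tau/r+r^{-2}). \tag{10}
$$
In particular, $A_c=o(1)$ and
$$\frac{\tau^2}{6R}-o(1)\le A_b\le\frac{R\tau^2}2+o(1). \tag{11}$$

Put $w=\tau-\tau_a=\int_0^\tau y/(1+y)\ge0$. Since $1+y=\frac{r+1}re^{A_b-A_a}$ and $y\ge1/(2r)$, (10) yields
$$(\log y)'=\frac{1+y}y(A_b'-A_a')=A_b'+\rho\frac wy+O(1/r). \tag{12}$$
This is at least $\tau/(3R)-O(1/r)$. So $y(\tilde\tau)\le2y(\tau)e^{-(\tau-\tilde\tau)^2/(6R)}$ for $\tilde\tau\le\tau$, and consequently $w=O(y)$. Integrating (12) now gives
$$ry=e^{A_b+\psi},\qquad-o(1)\le\psi\le O(\tau)+o(1). \tag{13}$$

Because the padding holds more attention than $b$, we have $e^{A_b}=O(r^2)$. By (11), $\tau=O(\sqrt\lambda)$, and so $s=O(\sqrt\lambda/r^3)$. Thus all conditions in (9) except the first hold strictly, and the race ends at a time $s^\circ<s_1$ with $\varphi_b=1/4$.

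At $s^\circ$, the padding holds attention between $1/2$ and $3/4$. Hence $e^{A_b}=\Theta(r^2)$, $\tau=\Theta(\sqrt\lambda)$, and, by (13), $y=\Omega(r)$. Therefore
$$\varphi_a,\ \varphi_c=O(1/r),\qquad e^{A_a}=(1+o(1))\,re^{-\psi}\ge\sqrt r.$$
At this time the scores $A_{a_i}$ with $i\ne j$, and all entries of each $u_c$, are $o(1)$.

*After the race.* Consider the maximal interval starting at $s^\circ$ on which

- $A_b\ge A_b(s^\circ)-1$;
- every other $A_x$ is within $1$ of $A_x(s^\circ)$;
- all entries of each $u_c$ have magnitude at most $1$.

There $\varphi_b\ge1/(1+3e^2)\ge1/24$ and $\varphi_a,\varphi_c=O(1/r)$. Pairs with query $a$ put attention $O(r^{-1/2})$ on their optimal token.

The lure raises $U[b,b]$ and lowers the rest of $u_b$, so $U[b,b]\ge4$ and $U[v,b]\le1$ for $v\ne b$. As $\varphi_aK^6=o(1)$, every wrong logit is at most $2$. Replacing $U[b,b]$ by $100\lambda$ would make the correct logit at least $4\lambda-2$, and the weighted loss at most $V^{-2}$. Apply (8) to this single entry, bounding its last term by Lemma 2. We obtain
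$$\int_{s^\circ}^s\omega\le\int_{s^\circ}^sr^6\ell=O(\lambda^2).$$
In particular, the entries of $u_b$ are $O(\lambda^2)$, so (4) applies with $B=K^6$. Over the whole interval:

- The lure changes each entry of $u_a$ and $u_c$ by $O(\lambda^2/r)$, and changes $A_a$ and $A_c$ by $O(K^6\lambda^2/r)$.
- The pairs change each score by $O(K^7r^{-1/2}s_2)=O(1/K)$.
- We have $\gamma_b\ge3(1-p_b)\ge\gamma_c$. So in the force $r^6\varphi_b\sum_x\varphi_x(\gamma_b-\gamma_x)$ on $A_b$, only the term $x=a$ can be negative. It lowers $A_b$ by $O(K^6\lambda^2/r)$.

These changes, and those due to $\zeta$, are $o(1)$. The interval therefore extends to the stopping time.

Across both phases, the lure moves each entry of $u_a$ by $O(\sqrt\lambda)$. Pairs only lower its non-content entries. This proves (a), so the stopping time is $s_2$, and (b) and (c) follow. ∎

### C.3 Step 2

**Lemma 4 (The collocation is reversed).** *On $[s_2,s_3]$ we have $E\le E^*+o(1/K)$ and $\Gamma\ge D+3/2$.*

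*Proof.* Apply (8) on $[s_1,s_2]$, with $G$ the total pair loss and $S$ the entries $U[a_i,a_j]$. Take the comparator equal to $3\lambda$ off the diagonal and $0$ on it.

Under the comparator, a pair with attention $\varphi=O(r^{-1/2})$ on its optimal token has correct logit $3\lambda(1-\varphi)$. It has $K-2$ other logits equal to $3\lambda$, and all remaining logits are at most $\lambda$ by Lemma 3(a). Thus $\bar G\le E^*+O(K^2\lambda r^{-1/2})$.

By Lemma 3, the squared distance to the comparator is $O(K^2\lambda^2)$ at $s_1$, and the distance is $O(K^7)$ throughout. By (4), (7) and Lemma 3(b,c), $\int\|\mathsf e\|=O(K\lambda^2/r)$. Adding the lure losses, the average of $E$ over $[s_1,s_2]$ is at most $E^*+O(\lambda^2/K^2)$. Choose a time in this interval at which $E$ is at most its average.

At that time, the logits of a pair with query $a_j$ are within $O(r^{-1/2}K^6)=O(K^{-6})$ of $u_{a_j}$. Deleting the non-content logits only lowers its loss. Hence $E\ge E^*+H-O(K^{-4})$, so $H=o(1/K)$. Lemma 1(a) gives $\Gamma\ge D+3/2$.

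By (7), $\dot E\le R\|\zeta\|^2/4$, so $E$ rises by $O(r^{-19})$ before $s_3$. During this period, Lemma 1 shows that $\Gamma\ge D$ implies $\Gamma\ge D+3/2$. Continuity of $\Gamma$ finishes the proof. ∎

### C.4 Step 3

**Lemma 5 (The long samples settle).** *At some time in $[s_2,s_3]$ we have $F\le F^*+o(1/K)$.*

*Proof.* Apply (8) on $[0,s_3]$, with $S$ the filler columns and $G$ the weighted loss of the long samples and the samples $[f_k]$. Then $\|\mathsf e\|\le r^{-60}$. Let the comparator agree with the initialization, except that $\bar U[a_i,f_k]=2\lambda$ and $\bar U[f_k,f_k]=4\lambda$. The initial squared distance is $O(mK\lambda^2)$, and the distance stays below $r^{25}$.

By Lemma 2, under the comparator a long sample has content logits $2\lambda+O(r^{-15})$ and all other logits at most $1$. Its loss is at most $\log K+O(r^{-15})$. Each $[f_k]$ has loss at most $1/V$. So the average of $G$ over $[0,s_3]$ is at most $r^7K\log K+O(K\lambda^2/r)$. Since $G\ge0$ and $s_2/s_3\le r^{-40}$, some time in $[s_2,s_3]$ has $G\le r^7K\log K+o(1/K)$.

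The remaining collocation samples contribute $O(Kr^3\beta r^{25})=o(1/K)$. Adding the bound on $E$ from Lemma 4 proves the claim. ∎

### C.5 Proof of Theorem 1

Define
$$\mathcal T=\{\theta:\ \Gamma\ge D,\ F\le F^*+1/(100K)\}.$$

(a) Take the last iterate at or before the time in Lemma 5. It is within $V^{-3}$ of that point of the path, and $\|\nabla F\|=O(r^{33})$ between them by (5). By Lemmas 4 and 5, it lies in $\mathcal T$.

(b) By Lemma 1, $\Gamma\ge D+3/2$ on $\mathcal T$. A step of length at most $1$ changes $\Gamma$ by at most $\sqrt2$.

(c) Long samples form at least a $1-2/r$ fraction of the contexts of length at least two. On $\mathcal T$, Lemma 1(b) gives $\mathrm{Acc}_+\le1/K+2/r$ and $\mathcal L_+\ge(1-2/r)\log K$.

Before entry, Lemma 2 shows that the $K$ long samples with a common query have logits within $O(r^{-15})$ of a single vector. Their mean loss is therefore at least $\log K-O(r^{-15})$. Since $\log V\le960\log K+\log2$, both loss claims follow. ∎

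### C.6 Proof of Corollary 1

It suffices to show that both methods are $1$-joint, have steps of length at most $V^{-3}$, and never increase the loss.

For gradient descent, suppose that every step $k<t$ lowers the loss by at least $\frac12\alpha_k\|\nabla\mathcal L(\theta^{(k)})\|^2$. By Cauchy–Schwarz,
$$\|\theta^{(t)}-\theta^{(0)}\|^2\le2\mathcal L(\theta^{(0)})\sum_{k<t}\alpha_k=O(V^{-4}\lambda\sqrt t).$$
Hence $\alpha_t(2+\|U^{(t)}\|_{\max})^2=O(V^{-4})$. By (5), step $t$ has length $O(V^{-4})$ and achieves the same decrease, which completes the induction.

For normalized descent, only $\sum_t\alpha_t=\infty$ needs proof. If the sum were finite, $U$ would stay bounded by (4). By (5), the gradient and Hessian would then be bounded near the iterates. The accepted $\alpha_t$ would be bounded away from zero, a contradiction. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 2

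In the first stage, $1$-smoothness gives $\mathcal L\le\log V$ and $\nabla_U\mathcal L\to0$. At $A=0$, Assumption 3 gives, for every sample,
$$-\langle\nabla_U\ell,I\rangle=\varphi_o-\sum_xp_x\varphi_x\ge0.$$
For a collocation sample this quantity equals $1-p_o$, which must therefore tend to zero. Thus $\Delta:=\min_{v\ne x}(U[x,x]-U[v,x])\to\infty$ as $T\to\infty$. For large $T$, contexts with only one distinct token have loss at most $\epsilon$, and their gradient in $A$ is zero.

Freeze $U$. Let $J[x,q]=1$ if $x>_qx'$ for some $x'$, and $J[x,q]=0$ otherwise. No token is confused, so in every other context $J$ marks exactly the optimal token. Also $\bar\gamma=\sum_vp_v\log(p_o/p_v)\le\log V$. Hence
$$-\langle\nabla_A\ell,J\rangle=\varphi_o(\gamma_o-\bar\gamma)\ge\varphi_o(1-p_o)\Delta-\log V.$$
Suppose $\|A\|\le1$ and $\mathcal L>\epsilon$. Then one of these samples has $1-p_o\ge1-e^{-\epsilon}$ and $\varphi_o\ge e^{-2}/L_{\max}$. Since $\|J\|\le V$, for large $T$,
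$$\|\nabla_A\mathcal L\|\ge\frac1V\Big(\frac{\pi_{\min}(1-e^{-\epsilon})\Delta}{e^2L_{\max}}-\log V\Big)\ge4\log V.$$

Take $\alpha'\le1/(9(1+\|U\|_{\max})^2)$. By (5), the loss never increases, and each step from such a point lowers it by at least $2\log V$ times the step length. These steps therefore have total length at most $1/2$, so $\|A\|\le1$ holds as long as $\mathcal L>\epsilon$. Each has length at least $4\alpha'\log V$, so there are finitely many. ∎

### D.2 Proof of Theorem 3

At $(U,A)=(\delta\Pi,-\sigma\Pi)$, both gradients are invariant under permutations of the tokens and have zero column sums. They are therefore multiples of $\Pi$, and (2) reduces to
$$\delta\leftarrow\delta-\frac{\alpha_t}{V-1}\partial_\delta\mathcal L,\qquad\sigma\leftarrow\sigma-\frac{\alpha'_t}{V-1}\partial_\sigma\mathcal L.$$
A sample puts attention $\varphi=ke^\sigma/(ke^\sigma+l)$ on its optimal token, and
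$$\ell=-\delta\varphi+\log\big(e^{\delta\varphi}+e^{\delta(1-\varphi)}+V-2\big).$$

Suppose $\delta,\sigma\le0$. Then $\partial_\varphi\ell=-\delta(1-p_{a_i}+p_{a_j})\ge0$, so $\sigma$ does not increase. At $\delta=0$ we have $\partial_\delta\ell=1/V-\varphi$. For $\delta\le0$ we have $0\le\partial_\delta^2\ell\le p_{a_i}+p_{a_j}\le2/V$. Since $\varphi\le k/(k+l)$,
$$\partial_\delta\mathcal L\ge\mu-2|\delta|/V.$$
If $|\delta|\le\mu V/2$, then $\delta$ does not increase. Otherwise, either restriction on the step limits its increase to $|\delta|$. By induction, $\delta_t,\sigma_t\le0$ for all $t$.

The correct logit is then no larger than the logit of any $\mathrm n(x)$ with $x$ absent from the context. There are at least $V-2$ such tokens, and $V-1$ for a collocation sample. The remaining claims follow. ∎

### D.3 Proof of Proposition 2

For each query and each $l\le L$ there is one context of length $l$. Its optimal token is the query, which occurs $\lceil l/2\rceil$ times, so Assumptions 1–3 hold.

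Write the two collocation margins as $U[a,a]-U[b,a]=\delta+c$ and $U[b,b]-U[a,b]=\delta-c$. Then $\delta$ and $c$ are orthonormal coordinates of $U$. A sample has margin $\pm c+\delta\chi$, where $\chi=2\varphi_o-1$ and the sign is determined by its query $q$. The quantity $\chi$ is nondecreasing in $\sigma_q:=A[q,q]-A[\mathrm n(q),q]$.

Choose $\varepsilon>0$ so that the initialization lies in $\{\delta\le0,\ \sigma_a\le-\varepsilon,\ \sigma_b\le-\varepsilon\}$ with probability at least $1/9$. This is possible because the probability tends to $1/8$ as $\varepsilon\to0$. We show that this set is invariant.

In the set, $\delta\le0$, so no step increases either $\sigma_q$. Put $\nu=\frac12\tanh(\varepsilon/2)$ and $\eta_0=\log(1+\nu)$. At $\sigma_q=-\varepsilon$ we have $\chi\to-2\nu$ as $l\to\infty$. So for large $L$, the mean of $\chi$ for each query is at most $-\nu$ throughout the set.

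If $|\delta|\le\eta_0$, then $(1+e^{\pm c})/(1+e^{\pm c+\delta\chi})$ is within $\nu$ of $1$. Therefore
$$-\partial_\delta\mathcal L=\mathbb E\frac{\chi}{1+e^{\pm c+\delta\chi}}\le\mathbb E\frac{\chi+\nu}{1+e^{\pm c}}\le0,$$
and $\delta$ does not increase. If $\delta<-\eta_0$, one step cannot make it positive. The two collocation margins thus always sum to at most zero, so one of those samples is incorrect. ∎
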